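\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}
\title{A Modified Dai--Liao Spectral Conjugate Gradient Method Can Diverge on the Beale Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The modified Dai--Liao spectral conjugate gradient method of Sahu, Sharma, Gautam and Reich uses the secant vector $y_n+\nu\|g_n\|^rs_n$. It satisfies $\liminf\|g_n\|=0$ when the initial level set is bounded and the gradient is Lipschitz near it. We study how far these assumptions can be relaxed. Let $0<r\le1$, let the Armijo constant be $\delta<1/2$, and let every step end at the first local minimizer on the search ray. On the Beale test function there is then a nonempty open set of starting points from which $\|g_n\|$ tends to infinity, with exact order $n^{2/(6+5r)}$. In contrast, for every $r>0$ and all strong Wolfe steps, $\liminf\|g_n\|=0$ on every polynomial of degree less than six that is bounded below, in any dimension. This degree is sharp: for all parameters with $\delta<1/2$, the conclusion fails for some strong Wolfe run on a sum of squares of degree six in two variables.
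\end{abstract}
\end{frontmatter}

\section{Introduction}

We consider the minimization of a smooth function $f:\R^m\to\R$ by a line search method $x_{n+1}=x_n+\alpha_nd_n$. Write
\[
g_n=\nabla f(x_n),\qquad s_n=x_{n+1}-x_n,\qquad y_n=g_{n+1}-g_n,
\]
and let $C_0=\{x:f(x)\le f(x_0)\}$. The stepsizes $\alpha_n>0$ obey the strong Wolfe conditions
\begin{equation}\label{wolfe}
f(x_{n+1})\le f(x_n)+\delta\la g_n,s_n\ra,\qquad |\la g_{n+1},d_n\ra|\le-\sigma\la g_n,d_n\ra,
\end{equation}
with $0<\delta<\sigma<1$. We call a step \emph{exact} if it ends at the first local minimizer of $f$ on the search ray.

The conjugate gradient (CG) methods of Dai and Liao \cite{DL} are derived from the secant equation. Hager and Zhang \cite{HZ} and Babaie-Kafaki and Ghanbari \cite{BG} found members of this family that generate descent directions. To treat nonconvex functions, Zhou and Zhang \cite{ZZ}, following Li and Fukushima \cite{LF}, replaced $y_n$ by
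\begin{equation}\label{secant}
z_n=y_n+\mu_ns_n,\qquad \mu_n=\nu\|g_n\|^r,\qquad \nu,r>0.
\end{equation}
(Their formula has a further term, which vanishes for Wolfe steps along descent directions.) Faramarzi and Amini \cite{FA} built a spectral CG method on \eqref{secant}.

Sahu, Sharma, Gautam and Reich \cite{SSGR} combined these ideas in the method MDDLSCG. It sets $d_0=-g_0$ and
\begin{equation}\label{dir}
\begin{gathered}
d_{n+1}=-\theta_{n+1}g_{n+1}+\frac{\la g_{n+1},z_n-\chi_ns_n\ra}{\la d_n,z_n\ra}\,d_n,\\
\chi_n=p\frac{\|z_n\|^2}{\la s_n,z_n\ra}-q\frac{\la s_n,z_n\ra}{\|s_n\|^2},
\end{gathered}
\end{equation}
where $p>\frac14>q$. Given $\eta,\tau>0$ and $\iota\in\{0,1\}$, the spectral parameter $\theta_{n+1}$ equals
$1-(\chi_n-\iota)\la g_{n+1},s_n\ra/\la g_{n+1},z_n\ra$
if this number is defined and lies in $[\frac1{4p}+|q|+\eta,\tau]$. Otherwise $\theta_{n+1}=1$. We work in exact arithmetic and stop only if $g_n=0$. Statements about limits refer to runs that do not stop.

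The main theorem of \cite{SSGR} gives $\liminf\|g_n\|=0$ if $C_0$ is bounded and $\nabla f$ is Lipschitz near $C_0$. The first test problem there, solved with $r=1$, $\nu=10^{-3}$ and $\delta=10^{-2}$, is the Beale function (see \cite{MGH})
\begin{equation}\label{beale}
(1.5-x+xy)^2+(2.25-x+xy^2)^2+(2.625-x+xy^3)^2.
\end{equation}
This function has valleys that extend to infinity, so the theorem does not cover all its starting points. One might expect the gap to be technical, because steepest descent with Wolfe steps gives $\liminf\|g_n\|=0$ on every $C^1$ function that is bounded below (Remark \ref{rem:sd}). We show that the gap is real, and we find the polynomial degree at which it opens.

\begin{enumerate}
\item[(i)] Let $r\le1$ and $\delta<\frac12$. On \eqref{beale}, MDDLSCG with exact steps has $\|g_n\|\asymp n^{2/(6+5r)}$ for a nonempty open set of starting points. If the third square is deleted, $\|g_n\|$ tends to a positive limit on such a set. For the parameters of \cite{SSGR} this limit is $45$ (Corollary \ref{cor:beale}).
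\item[(ii)] On a polynomial of degree less than six that is bounded below, every strong Wolfe run has $\liminf\|g_n\|=0$. For all parameters with $\delta<\frac12$, this statement is false in degree six (Corollary \ref{cor:degree}).
\item[(iii)] For $C^2$ functions that are bounded below and satisfy a lower curvature bound near $C_0$, the growth condition $\|\nabla^2f(x)\|=O(\|x\|^2)$ suffices (Theorem \ref{thm:conv}). For $r\le1$ and $\delta<\frac12$, no larger exponent does (Corollary \ref{cor:growth}).
\end{enumerate}

Examples of nonconvergence for CG and quasi-Newton methods were given by Thompson \cite{Th}, Powell \cite{Po}, Dai \cite{D02,D13} and Mascarenhas \cite{Ma}. The objective in \cite{D13} is a polynomial in four variables that is unbounded below. Closest to our work is the example of Diao \cite{Di}. There the Hestenes--Stiefel and BFGS iterates zigzag to infinity in the plane with exact steps and $\|g_n\|=1$, on a smooth function that is bounded below and has a Lipschitz gradient. All these objectives are constructed for the purpose, and the methods lack the safeguard \eqref{secant}. Indeed, by Theorem \ref{thm:conv}, MDDLSCG has $\liminf\|g_n\|=0$ on Diao's function. We are not aware of an earlier proof that a safeguarded CG method fails in this sense on a standard smooth test problem.

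The mechanism is as follows. In a narrow valley with slope $a$ and transverse curvature $L$, three consecutive gradients of the zigzag satisfy approximately
\begin{equation}\label{law}
\nu\|g_n\|^r\|g_{n+1}\|\|g_{n+2}\|=a^2L.
\end{equation}
The constant solution of \eqref{law} is attracting for $r<1$, neutral for $r=1$ and repelling for $r>1$. For $r=1$ we show that the slow change of the valley makes it attracting. The limiting behavior of $\|g_n\|$ is then governed by $a^2L$, which is unbounded along a valley of \eqref{beale}.

\section{Preliminaries}

The first lemma refines the descent estimates of \cite{HZ,BG,SSGR} to an angle estimate. It includes the fallback value $\theta_{n+1}=1$, even when $1<\frac1{4p}+|q|$.

\begin{lemma}\label{lem:angle}
Every direction of MDDLSCG is a descent direction. There is $c_0>0$, depending only on $p,q,\eta,\tau$, such that
\[
-\la g_{n+1},d_{n+1}\ra\ge\frac{c_0}{1+\varpi_n}\|g_{n+1}\|\|d_{n+1}\|,\qquad\text{where }\varpi_n=\tan\angle(s_n,z_n).
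\]
\end{lemma}

\begin{proof}
Suppose inductively that $d_n$ is a descent direction. By \eqref{wolfe}, $\la s_n,z_n\ra>\la s_n,y_n\ra>0$. Put $e=s_n/\|s_n\|$, $g=g_{n+1}$ and $\theta=\theta_{n+1}$. Write $z_n=\la z_n,e\ra(e+v)$ and $g=be+\hat g$ with $v,\hat g\perp e$. Then $\|v\|=\varpi_n$, and \eqref{dir} becomes
\[
d_{n+1}=-\theta g+\big[(1-p+q)b+\la\hat g,v\ra-p\varpi_n^2b\big]e.
\]
As $\theta\le\max\{1,\tau\}$, we get $\|d_{n+1}\|\le C(1+\varpi_n)(\|g\|+\varpi_n|b|)$. Moreover,
\[
-\la g,d_{n+1}\ra\ge(\theta-1+p-q)b^2+\big[\theta\|\hat g\|^2-\|\hat g\|\varpi_n|b|+p\varpi_n^2b^2\big].
\]
Since $p+\frac1{4p}\ge1$, we have $\theta-1+p-q\ge\min\{p-q,\eta\}$. Since $\theta\ge\min\{1,\frac1{4p}+\eta\}>\frac1{4p}$, the last bracket is a uniformly positive definite form in $\|\hat g\|$ and $\varpi_n|b|$. Hence $-\la g,d_{n+1}\ra\ge c(\|g\|+\varpi_n|b|)^2$ with $c>0$, and both claims follow.
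\end{proof}

\begin{remark}\rm
If $\la g_{n+1},s_n\ra=0$, then $\theta_{n+1}=1$ and \eqref{dir} gives
\begin{equation}\label{conj}
\la d_{n+1},z_n\ra=0,\qquad\la d_{n+1},g_{n+1}\ra<0.
\end{equation}
Our examples use only \eqref{conj} and $d_0=-g_0$. They therefore do not depend on $p,q,\eta,\tau,\iota$, and they apply also to the method of \cite{FA}.
\end{remark}

The next inequality will give stability for $r=1$. In it, $\sum$ denotes the sum over the three cyclic shifts of $(X,Y,Z)$.

\begin{lemma}\label{lem:cyclic}
Let $\lambda\ge2\kappa>0$ and $X,Y,Z>0$. Put $S=\sum(X^2+XY)$ and
\begin{equation}\label{F}
F(X,Y,Z)=-\kappa(X+Z)^2+\frac\lambda2\big(Y^2+2Z^2-X^2+3XY-2XZ+YZ\big).
\end{equation}
Then
\[
\sum X^2\Big(F(X,Y,Z)-\frac{\lambda-2\kappa}3S\Big)\le-\frac\lambda8\sum(X^2-Y^2)^2.
\]
\end{lemma}

\begin{proof}
Let $I_1=\frac12\sum(X^2-Y^2)^2$, $I_2=\sum X^3(Y-Z)$ and $I_3=\sum(X^3Z-X^2YZ)$. On expansion, the left side equals
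\[
\kappa(-2I_1+3I_2-I_3)+\frac13\Big(\frac\lambda2-\kappa\Big)(-5I_1+7I_2-I_3).
\]
We have $I_3\ge0$, because $\sum X^2/Y\ge\sum X$. It thus suffices to prove $2|I_2|\le I_1$. Both sides are symmetric, so assume $X\ge Y\ge Z$. Then
\begin{align*}
|I_2|&=(X+Y+Z)(X-Y)(Y-Z)(X-Z),\\
I_1&=(X^2-Y^2)^2+(Y^2-Z^2)(X^2-Z^2)\\
&\ge2(X^2-Y^2)\sqrt{(Y^2-Z^2)(X^2-Z^2)}.
\end{align*}
It remains to see that $(X+Y)^2(Y+Z)(X+Z)\ge(X+Y+Z)^2(Y-Z)(X-Z)$. This follows from $(X+Y)(Y+Z)\ge(X+Y+Z)Y$ and $(X+Y)(X+Z)\ge(X+Y+Z)X$.
\end{proof}

\section{Convergence analysis without bounded level sets}

We replace the assumptions of \cite{SSGR} by the following ones.
\begin{enumerate}
\item[(B1)] $f\in C^2(\R^m)$ is bounded below and $\|\nabla^2f(x)\|\le\Lambda(\|x\|)^2$, where $\Lambda\ge1$ is nondecreasing and $\int_0^\infty dt/\Lambda(t)=\infty$.
\item[(B2)] There is $\rho\ge0$ such that $\int_0^1\nabla^2f(x+t(x'-x))\,dt\succeq-\rho I$ whenever $x,x'\in C_0$ and $\|x-x'\|\le1$.
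\end{enumerate}

\begin{theorem}\label{thm:conv}
Under {\rm(B1)} and {\rm(B2)}, MDDLSCG with any strong Wolfe steps satisfies $\liminf\|g_n\|=0$.
\end{theorem}

\begin{proof}
Otherwise $\|g_n\|\ge\xi>0$, and so $\mu_n\ge\mu:=\nu\xi^r$, for all $n$. Put
\[
R_n=1+\|x_0\|+\sum_{j\le n}\|s_j\|,\qquad\Lambda_n=\Lambda(R_n),\qquad\Delta=f(x_0)-\inf f.
\]
We first show that $\varpi_n\le C\Lambda_n$. Let $k=\la s_n,y_n\ra/\|s_n\|^2>0$, and let $\hat y$ be the component of $y_n$ orthogonal to $s_n$. Then
\[
\varpi_n\le\frac{\|\hat y\|}{(k+\mu)\|s_n\|}.
\]

Suppose that $\|s_n\|>1$. For $j\in\{n,n+1\}$, a move of length $1/\Lambda_n$ from $x_j$ along $-g_j$ lowers $f$ by at least $\|g_j\|/\Lambda_n-\frac12$. Hence $\|g_j\|\le(\Delta+\frac12)\Lambda_n$, and $\varpi_n\le(2\Delta+1)\Lambda_n/\mu$.

Suppose that $\|s_n\|\le1$. By (B1) and (B2), $y_n+\rho s_n=Hs_n$ for a symmetric matrix with $0\preceq H\preceq(1+\rho)\Lambda_n^2I$. Thus
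\[
\|\hat y\|^2\le\|Hs_n\|^2\le(1+\rho)\Lambda_n^2(k+\rho)\|s_n\|^2.
\]
The bound on $\varpi_n$ follows, since $\sqrt{k+\rho}/(k+\mu)$ is bounded for $k>0$.

Lemma \ref{lem:angle} and \eqref{wolfe} now give, for some $c>0$,
\[
f(x_{n+1})-f(x_{n+2})\ge c\,\frac{R_{n+1}-R_n}{\Lambda(R_n)}\ge c\int_{R_n}^{R_{n+1}}\frac{dt}{\Lambda(t)}.
\]
By (B1), $\{R_n\}$ is bounded. Therefore $\{x_n\}$ converges, $y_n\to0$, and $\{\varpi_n\}$ is bounded. But \eqref{wolfe} and Lemma \ref{lem:angle} yield $\|y_{n+1}\|\ge(1-\sigma)c_0\xi/(1+\varpi_n)$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:quartic}
The conclusion of Theorem \ref{thm:conv} holds if $f\in C^4(\R^m)$ is bounded below and has a bounded fourth derivative. In particular, it holds for every polynomial of degree less than six that is bounded below.
\end{corollary}

\begin{proof}
Let $\|D^4f\|\le K$. Then (B1) holds with $\Lambda(t)=C(1+t)$. For $x\in C_0$ and a unit vector $v$,
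\[
2\inf f\le f(x+v)+f(x-v)\le2f(x_0)+\la\nabla^2f(x)v,v\ra+K/12.
\]
So $\nabla^2f$ is bounded below on $C_0$. On a segment of length at most one, $\la\nabla^2f(\cdot)v,v\ra$ differs from its linear interpolant by at most $K/8$. This proves (B2). Finally, a polynomial of degree five is not bounded below.
\end{proof}

This covers, for instance, unregularized least squares matrix factorization and completion, whose level sets are unbounded.

\begin{remark}\label{rem:sd}\rm
For $d_n=-g_n$ it suffices that $f\in C^1$ is bounded below; arguments of this kind go back to Wolfe \cite{Wo}. If $\|g_n\|\ge\xi>0$, the first condition in \eqref{wolfe} gives $\sum\|s_n\|<\infty$, and so $y_n\to0$. The second gives $\|y_n\|\ge(1-\sigma)\xi$, a contradiction.
\end{remark}

\section{The method in an unbounded valley and its divergence analysis}

From now on $\delta<\frac12$. Let $f\in C^2(\R^2)$ have, for all large $t$, the form
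\[
f(t,u)=h(t)+\tfrac12L(t)\big(u-\varphi(t)\big)^2,
\]
with $h,L,\varphi\in C^2$, and put $a=-h'$. We assume that there are constants $\kappa>1$, $\lambda\ge2\kappa$ and $a_*,L_*>0$ such that, as $t\to\infty$:
\begin{enumerate}
\item[(V1)] $a\sim a_*t^{-\kappa}$, $L\sim L_*t^\lambda$, $ta'/a\to-\kappa$, $tL'/L\to\lambda$ and $L''=O(L/t^2)$;
\item[(V2)] $\varphi'=O(a/\omega)$ and $\varphi''=O(a/(\omega t))$, where $\omega=\sqrt{aL}$.
\end{enumerate}
The constant solution of \eqref{law} is
\[
\gamma_*(t)=\big(a(t)^2L(t)/\nu\big)^{1/(2+r)}.
\]
By (V1), $ta\to0$, $\omega\to\infty$, and $\gamma_*$ is bounded away from zero for large $t$. Also, eventually $\gamma_*/a$ increases to infinity and $\gamma_*/\omega$ decreases to zero.

With $w=u-\varphi(t)$, we have
\begin{equation}\label{grad}
\begin{gathered}
\nabla f=(-A-\varphi'G,\;G),\qquad G=Lw,\\
A=a-\tfrac12L'w^2=a\Big(1-\frac{tL'}{L}\,\frac{G^2}{2t\omega^2}\Big).
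\end{gathered}
\end{equation}
We write $\simeq$ for equality up to a factor $1+O(1/t)$. Implied constants may depend on $f$, on the parameters of the method, and on the number $N$ below. If $G=O(\omega)$, then \eqref{grad} gives
\begin{equation}\label{norm}
A\simeq a,\qquad\|\nabla f\|^2\simeq G^2+a^2,\qquad 0\le\|\nabla f\|^2-G^2=O(a^2).
\end{equation}

\begin{lemma}\label{lem:line}
Fix $N\ge1$. Consider a point $(t,u)$ and a direction $(1,M)$ such that $b=M-\varphi'(t)\ne0$ and $bG\le0$. Suppose that $\gamma=|G|$ and $\gamma'=a/|b|$ are at most $N\omega$. If $t$ is large enough in terms of $N$, then the exact step exists and satisfies \eqref{wolfe}. It increases $t$ by
\[
\ell\simeq(\gamma+\gamma')\gamma'/\omega^2,
\]
and $G\simeq a/b$ at its endpoint. The endpoint is a nondegenerate minimizer on the ray.
\end{lemma}

\begin{proof}
Let $\hat\ell=(\gamma+\gamma')\gamma'/\omega^2\le2N^2$, so that $L|b|\hat\ell=\gamma+\gamma'$. Parametrize the ray by its first coordinate, and let $\psi$ be the restriction of $f$ to it. On $[t,t+2\hat\ell]$, the functions $a$ and $L$ are constant up to $\simeq$. There $w'=M-\varphi'\simeq b$, by (V2) and $|b|\ge a/(N\omega)$. Hence $G=O(\gamma+\gamma')=O(\omega)$ on this interval, and
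\begin{align*}
\psi'&=-A+Gw',\\
\psi''&=Lw'^2-a'+\tfrac12L''w^2+2L'ww'-G\varphi''=Lw'^2+O\big((a+\omega|b|)/t\big).
\end{align*}
Since $Lb^2\ge\omega|b|/N\ge a/N^2$, we obtain $\psi''\simeq Lb^2$. Also
\[
\psi'(t)\simeq-(\gamma+\gamma')|b|=-Lb^2\hat\ell.
\]
So the first zero of $\psi'$ is at $t+\ell$ with $\ell\simeq\hat\ell$, and $\psi(t)-\psi(t+\ell)\simeq\frac12\ell|\psi'(t)|$. As $\delta<\frac12$, this gives \eqref{wolfe}. At the zero, $G=A/w'\simeq a/b$.
\end{proof}

For a run with exact steps, write $x_n=(t_n,u_n)$, $\ell_n=t_{n+1}-t_n$, $G_n=G(x_n)$, $A_n=A(x_n)$ and $\varphi_n'=\varphi'(t_n)$. Call the index $n$ \emph{crossing} if $d_n$ is a positive multiple of a vector $(1,M_n)$ and $b_n=M_n-\varphi_n'$ satisfies $b_nG_n<0$. The \emph{triple} of a crossing index consists of
\begin{equation}\label{triple}
\gamma_n=|G_n|,\qquad\gamma_n'=\frac a{|b_n|},\qquad\gamma_n''=\frac{a^2L}{\mu_n\gamma_n'}.
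\end{equation}
Here and below, functions without an argument are evaluated at $t=t_n$. The numbers $\gamma_n'$ and $\gamma_n''$ predict $\gamma_{n+1}$ and $\gamma_{n+2}$. A crossing index is \emph{$N$-admissible} if
\[
\Gamma_n:=\max\{\gamma_n,\gamma_n',\gamma_n''\}\le N\omega,\qquad\gamma_n'\ge a/N,\qquad\mu_n\le NL/t.
\]
For $r\le1$ and large $t$, the third condition follows from the first, because then $\mu_n=O(\omega)$ and $\omega/L=a/\omega=o(1/t)$.

\begin{lemma}\label{lem:step}
If $n$ is $N$-admissible and $t_n$ is large enough in terms of $N$, then $n+1$ is crossing and
\begin{equation}\label{map}
\gamma_{n+1}\simeq\gamma_n',\qquad\gamma_{n+1}'\simeq\gamma_n'',\qquad
\gamma_{n+1}''\simeq\frac{a^2L}{\nu\,(\gamma_n'^2+a^2)^{r/2}\,\gamma_n''}.
\end{equation}
\end{lemma}

\begin{proof}
After a reflection of the $u$-axis we may assume $b_n>0$. By Lemma \ref{lem:line}, $G_{n+1}\simeq\gamma_n'$. Write $z_n=(z^1,z^2)$. From \eqref{secant} and \eqref{grad},
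\begin{align}
z^2&=\gamma_n+\gamma_{n+1}+\mu_n\ell_nM_n,\label{z2}\\
z^1+\varphi_{n+1}'z^2&=\mu_n\ell_n(1+\varphi_{n+1}'M_n)+A_n-A_{n+1}+(\varphi_n'-\varphi_{n+1}')G_n.\label{z1}
\end{align}
We have $M_n=O(a/\gamma_n')=O(1)$. So the last term of \eqref{z2} is $O((\gamma_n+\gamma_n')\mu_n/L)$, and $z^2\simeq\gamma_n+\gamma_n'$.

Along the step, $dA/dt=a'-\frac12L''w^2-L'ww'$. By the estimates in Lemma \ref{lem:line}, both $|dA/dt|$ and $|\varphi''G_n|$ are at most a constant times
\[
\frac{a(\gamma_n+\gamma_n')}{t\gamma_n'}=\frac{\mu_n}t\,\frac{(\gamma_n+\gamma_n')\gamma_n''}{\omega^2}=O\Big(\frac{\mu_n}t\Big).
\]
Hence $z^1+\varphi_{n+1}'z^2\simeq\mu_n\ell_n$. The vector $(1,M_{n+1})$ orthogonal to $z_n$ therefore has
\[
b_{n+1}=-\frac{z^1+\varphi_{n+1}'z^2}{z^2}\simeq-\frac{\mu_n\gamma_n'}{\omega^2}=-\frac a{\gamma_n''}.
\]
Its inner product with $g_{n+1}$ is $-A_{n+1}+b_{n+1}G_{n+1}<0$. By \eqref{conj}, $d_{n+1}$ is a positive multiple of it. The last relation in \eqref{map} follows from \eqref{norm} and \eqref{triple}.
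\end{proof}

For $r=1$ and entries much larger than $a$, the map \eqref{map} just permutes the triple, so its error terms decide stability. We now compute them. Put
\[
\vartheta_n=\frac{\Gamma_n}{\omega(t_n)},\qquad E_n=\frac{\vartheta_n^2}{t_n},\qquad
U_n=\frac{\gamma_n^2+\gamma_{n+1}^2+\gamma_{n+2}^2}{3\gamma_*(t_n)^2}.
\]

\begin{lemma}\label{lem:lyap}
Let $r=1$, and let $n$ be a crossing index with $t_n$ large and $\vartheta_n$ small. Then $n,\dots,n+5$ are $1$-admissible, $t_{n+3}-t_n\asymp\vartheta_n^2$, $\gamma_n\gamma_{n+1}\gamma_{n+2}=(1+o(1))\gamma_*^3$, and
\begin{equation}\label{lyap}
\log\frac{U_{n+3}}{U_n}\le E_n\Big[-\frac\lambda{12}\Big(1-\frac1{U_n}\Big)^2+o(1)\Big].
\end{equation}
Here $o(1)$ tends to zero uniformly as $\vartheta_n+1/t_n\to0$.
\end{lemma}

\begin{proof}
Drop the index from $\Gamma_n,\vartheta_n,E_n$, and put $\varepsilon=1/(t\omega^2)$. Thus $E=\varepsilon\Gamma^2$.

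\emph{Step 1: leading order.} By \eqref{triple},
\[
\nu\|g_n\|\gamma_n'\gamma_n''=a\omega^2=\nu\gamma_*^3.
\]
With \eqref{norm} and $a=o(\gamma_*)$, this gives $\Gamma\ge\gamma_*/2$ and $\|g_n\|\le2\Gamma$. In particular,
\begin{equation}\label{small}
ta/\Gamma=o(1).
\end{equation}
Each of $\|g_n\|,\gamma_n',\gamma_n''$ is then at least $a/(2\nu\vartheta^2)$, and so $\|g_n\|=(1+o(1))\gamma_n$. Hence $n$ is $1$-admissible, and \eqref{map} shifts the triple cyclically up to factors $1+o(1)$. The same holds at the next five indices. With $(X,Y,Z)=(\gamma_n,\gamma_{n+1},\gamma_{n+2})$, we have $XYZ=(1+o(1))\gamma_*^3$. Lemma \ref{lem:line} gives
\begin{equation}\label{times}
\frac{\ell_n}t\simeq\varepsilon(X+Y)Y,\qquad\frac{\ell_{n+1}}t\simeq\varepsilon(Y+Z)Z,\qquad\frac{t_{n+3}-t_n}t=\varepsilon S+o(E),
\end{equation}
with $S$ as in Lemma \ref{lem:cyclic}. Only \eqref{lyap} remains to be proved.

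\emph{Step 2: a product formula.} On $[t_n,t_{n+2}]$, the function $\varphi'$ varies by $O(aE/\omega)$. Relative to $|b_n|$ or $|b_{n+1}|$, this is $O(\vartheta E)=o(E)$. At the end of an exact step, $|w'|=A/|G|$. Therefore
\begin{equation}\label{two}
\begin{gathered}
\frac X{L(t_n)}+\frac Y{L(t_{n+1})}=\ell_n\frac{A_{n+1}}Y(1+o(E)),\\
|b_{n+1}|=\frac{A_{n+2}}Z(1+o(E)).
\end{gathered}
\end{equation}
The first relation is the mean value theorem for $w$ along step $n$. By \eqref{z2} and \eqref{z1}, the conjugacy condition in \eqref{conj} reads
\[
|b_{n+1}|(X+Y)=\mu_n\ell_n(1+M_nM_{n+1})+A_n-A_{n+1}+(\varphi_n'-\varphi_{n+1}')G_n.
\]
Since $\mu_n\simeq a\omega^2/(YZ)$, the last term divided by $\mu_n\ell_n$ is $O(XYZ/(t\omega^3))=o(E)$. Also, by \eqref{small},
\[
M_nM_{n+1}=O\big(a^2/(YZ)\big)=O(\Gamma/L)=O(E\,ta/\Gamma)=o(E).
\]
Let $\tilde L=(X+Y)/\big(X/L(t_n)+Y/L(t_{n+1})\big)$. Eliminating $\ell_n$ and $b_{n+1}$ by \eqref{two}, we find
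\begin{equation}\label{product}
\nu\|g_n\|YZ\Big(1+\frac{A_n-A_{n+1}}{\mu_n\ell_n}+o(E)\Big)=A_{n+1}A_{n+2}\tilde L\,(1+o(E)).
\end{equation}

\emph{Step 3: expansion.} By (V1), \eqref{grad} and \eqref{times},
\begin{align*}
\log(A_{n+1}/a)&=-\varepsilon\big[\kappa(X+Y)Y+\tfrac\lambda2Y^2\big]+o(E),\\
\log(A_{n+2}/a)&=-\varepsilon\big[\kappa(X+Y)Y+\kappa(Y+Z)Z+\tfrac\lambda2Z^2\big]+o(E),\\
\log(\tilde L/L)&=\varepsilon\lambda Y^2+o(E),\\
A_n-A_{n+1}&=a\varepsilon(X+Y)\big[\kappa Y+\tfrac\lambda2(Y-X)+o(X+Y)\big].
\end{align*}
Moreover, $\mu_n\ell_n\simeq a(X+Y)/Z$. Taking logarithms in \eqref{product}, we get
\begin{equation}\label{logproduct}
\log\big(\nu\|g_n\|\gamma_{n+1}\gamma_{n+2}\big)=\log(a^2L)+\varepsilon P(X,Y,Z)+o(E),
\end{equation}
where
\[
P(X,Y,Z)=-\kappa(2XY+2Y^2+2YZ+Z^2)+\tfrac\lambda2(Y^2-Z^2-YZ+XZ).
\]
Subtract \eqref{logproduct} from the same relation at index $n+1$. The change in $\log(a^2L)$ is $\varepsilon(\lambda-2\kappa)(X+Y)Y+o(E)$, and
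\[
(\lambda-2\kappa)(X+Y)Y+P(Y,Z,X)-P(X,Y,Z)=F(X,Y,Z),
\]
with $F$ from \eqref{F}. Consequently,
\[
\log\frac{\|g_{n+1}\|\,\gamma_{n+3}}{\gamma_{n+1}\,\|g_n\|}=\varepsilon F(X,Y,Z)+o(E).
\]

\emph{Step 4: the change in $U_n$.} We have $\|g_{n+1}\|\ge\gamma_{n+1}$ and $\|g_n\|^2=X^2+O(a^2)$. Since $\Gamma^3\ge a\omega^2/(8\nu)$, we also have $a^2/(E\Gamma^2)=O(ta/\Gamma)=o(1)$. Hence
\[
\gamma_{n+3}^2\le X^2+2\varepsilon X^2F(X,Y,Z)+o(E\Gamma^2).
\]
The cyclic shifts of this bound hold for $\gamma_{n+4}^2$ and $\gamma_{n+5}^2$. From $t_n$ to $t_{n+3}$, the function $\log\gamma_*^2$ changes by $\frac23(\lambda-2\kappa)\varepsilon S+o(E)$. So Lemma \ref{lem:cyclic} yields
\begin{align*}
\log\frac{U_{n+3}}{U_n}&\le-\frac{\lambda\varepsilon}4\,\frac{\sum(X^2-Y^2)^2}{\sum X^2}+o(E)\\
&\le-\frac{\lambda E}{12}\Big(1-\frac{\min\{X,Y,Z\}^2}{\max\{X,Y,Z\}^2}\Big)^2+o(E).
\end{align*}
Finally, $\max\{X,Y,Z\}^2\ge U_n\gamma_*^2$, while $XYZ=(1+o(1))\gamma_*^3$ gives $\min\{X,Y,Z\}\le(1+o(1))\gamma_*$ and $U_n\ge1-o(1)$. This proves \eqref{lyap}.
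\end{proof}

\begin{theorem}\label{thm:valley}
Let $0<r\le1$ and $\delta<\frac12$, and let $f$ satisfy {\rm(V1)} and {\rm(V2)}. There are $c,T>0$ with the following property. Put $\bar\gamma=c\,\omega a^{(1-r)/2}$, and let $x_0$ lie in the nonempty open set
\[
\Omega=\big\{(t,u):\ t>T,\ \ a(t)^2<\bar\gamma(t)G(t,u)<2a(t)^2\big\}.
\]
Then MDDLSCG with exact steps is well defined, never stops, and satisfies \eqref{wolfe}. Moreover, $t_n\to\infty$,
\[
\|g_n\|\sim\gamma_*(t_n)\qquad\text{and}\qquad t_{n+1}-t_n\sim2\gamma_*(t_n)^2/\omega(t_n)^2.
\]
\end{theorem}

\begin{proof}
We choose first $c\le1$ small and then $T$ large. As $t_0\to\infty$ we have $G_0=o(a)$, $\|g_0\|\sim a$ and $M_0\sim-G_0/a$. By (V2), $|\varphi_0'|\le a/(4\bar\gamma)$ if $c$ is small. So the index $0$ is crossing, and
\begin{equation}\label{start}
\gamma_0=o(a),\qquad\bar\gamma/3\le\gamma_0'\le2\bar\gamma,\qquad\gamma_0''\sim\bar\gamma^2/(\nu c^2\gamma_0').
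\end{equation}
By Lemma \ref{lem:line} and \eqref{norm}, it suffices to show that all indices are $N$-admissible for some $N$ independent of $T$, that $t_n\to\infty$, and that $\gamma_n\sim\gamma_*(t_n)$.

\emph{Case $r<1$.} Since $\bar\gamma=o(\omega)$, the index $0$ is $1$-admissible. Suppose that $0,\dots,n-1$ are $1$-admissible. Put $V=\log(\gamma_*(t_0)/a(t_0))$ and
\[
v_0=-V,\qquad v_j=\log\frac{\gamma_j}{\gamma_*(t_j)}\quad(1\le j\le n).
\]
For this induction step, define $v_{n+1}=\log(\gamma_n'/\gamma_*(t_n))$ and $v_{n+2}=\log(\gamma_n''/\gamma_*(t_n))$. For $1\le j\le n$ we have $\gamma_j\le\|g_j\|\le2\gamma_j$, by admissibility and \eqref{norm}. So \eqref{triple}, \eqref{map} and \eqref{start} give
\begin{equation}\label{linear}
|v_{j+2}+v_{j+1}+rv_j|\le1\quad(0\le j\le n),\qquad v_1=rV/2+O(1).
\end{equation}
Let $\bar v$ solve $\bar v_{j+2}+\bar v_{j+1}+r\bar v_j=0$ with $\bar v_0=-V$ and $\bar v_1=rV/2$. Both characteristic roots lie in the open unit disc. Hence $|v_j-\bar v_j|\le C$ for $j\le n+2$, with $C$ independent of $n$ and $t_0$. Furthermore,
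\[
\bar v_2=rV/2,\qquad\bar v_3=-r(1+r)V/2,\qquad\bar v_{j+3}=r\bar v_j+(1-r)\bar v_{j+1}.
\]
Thus $-rV\le\bar v_j\le rV/2$ for all $j\ge1$. By the monotonicity of $\gamma_*/a$ and $\gamma_*/\omega$, each entry $\gamma$ of the triple at index $n$ satisfies
\[
\frac\gamma{a(t_n)}\ge e^{(1-r)V-C},\qquad
\frac\gamma{\omega(t_n)}\le e^{C+rV/2}\frac{\gamma_*(t_0)}{\omega(t_0)}=O\big(a(t_0)^{(1-r)/2}\big).
\]
For large $T$, the index $n$ is therefore $1$-admissible, and the induction continues.

The resulting sequence $v_n=\log(\gamma_n/\gamma_*(t_n))$ is bounded. So $\ell_n$ is at least a positive constant times $(\gamma_*/\omega)^2$, which forces $t_n\to\infty$. Then $\|g_n\|\sim\gamma_n$, and $v_{n+2}+v_{n+1}+rv_n\to0$. Stability of the recurrence gives $v_n\to0$.

\emph{Case $r=1$.} Fix $\bar\vartheta>0$ so small that, for $\vartheta_n\le\bar\vartheta$ and large $t_n$, Lemma \ref{lem:lyap} applies and gives
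\begin{equation}\label{drop}
U_{n+3}\le2U_n,\qquad\text{and}\qquad\log\frac{U_{n+3}}{U_n}\le-\frac{\lambda E_n}{96}\ \text{ if }U_n\ge2.
\end{equation}
Take $c\le\bar\vartheta/6$ and $N=4+4/(\nu c)$.

We first reach an index with $\vartheta_n\le\bar\vartheta/2$. In this paragraph $a$ and $\omega$ are evaluated at $t_0$. Write $\gamma_0'=\varrho\omega$, where $c/3\le\varrho\le2c$. For each fixed $j$, induction with \eqref{map} and \eqref{start} shows that, as $t_0\to\infty$, the indices up to $3j$ are $N$-admissible and the triple at index $3j$ is
\[
\Big(\big(\sqrt j+o(1)\big)a,\quad(\varrho+o(1))\,\omega,\quad\frac{(1+o(1))\,\omega}{\nu\varrho\sqrt{j+1}}\Big).
\]
Indeed, the next three entries produced by \eqref{map} are asymptotic to $\sqrt{j+1}\,a$, $\varrho\omega$ and $\omega/(\nu\varrho\sqrt{j+2})$. Fix $j$ with $\nu c^2\sqrt{j+1}\ge3$, and put $n_0=3j$. For large $T$ we get $\vartheta_{n_0}\le3c\le\bar\vartheta/2$.

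Now let $n$ run through $n_0,n_0+3,\dots$. As long as Lemma \ref{lem:lyap} has applied at the preceding such indices, \eqref{drop} gives $U_n\le\max\{U_{n_0},4\}$. Since $\gamma_*/\omega$ decreases, it follows that
\[
\vartheta_n\le\big(1+O(1/T)\big)\sqrt{3U_n}\,\frac{\gamma_*(t_n)}{\omega(t_n)}\le\max\Big\{2\vartheta_{n_0},\,\frac{4\gamma_*(T)}{\omega(T)}\Big\}\le\bar\vartheta.
\]
So the lemma applies forever. From $t_{n+3}-t_n\asymp\vartheta_n^2\ge(\gamma_*/2\omega)^2$ we get $t_n\to\infty$. Hence $\sum E_n\asymp\sum\log(t_{n+3}/t_n)=\infty$.

By \eqref{drop}, $U_n$ falls below $2$ at some point and stays at most $4$ afterwards. Therefore $\vartheta_n\to0$, and the term $o(1)$ in \eqref{lyap} tends to zero along the run. Repeating the argument with any number greater than $1$ in place of $2$, we obtain $\limsup U_n\le1$. The product of $\gamma_n/\gamma_*$, $\gamma_{n+1}/\gamma_*$ and $\gamma_{n+2}/\gamma_*$ tends to $1$. By the equality case of the arithmetic--geometric mean inequality, each of them tends to $1$.
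\end{proof}

\section{Application to the Beale function and sharpness of the assumptions}

Let $(c_1,c_2,c_3)=(\frac32,\frac94,\frac{21}8)$ and
\[
B_k(x,y)=\sum_{i=1}^k(c_i-x+xy^i)^2,\qquad k=2,3.
\]
Then $B_3$ is the Beale function \eqref{beale}, and $B_2$ has degree six.

\begin{corollary}\label{cor:beale}
Let $0<r\le1$ and $\delta<\frac12$. For each of $B_2$ and $B_3$ there is a nonempty open set of starting points from which the exact steps of MDDLSCG satisfy \eqref{wolfe} and the following holds.
\begin{enumerate}
\item[\rm(a)] For $B_3$, we have $\|g_n\|\asymp n^{2/(6+5r)}$, and the function values decrease to $117/16$.
\item[\rm(b)] For $B_2$, we have $\|g_n\|\to\big(729/(8\nu)\big)^{1/(2+r)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The method commutes with the orthogonal change of variables $(t,u)=(-y,x)$. Put $P_i=(-t)^i-1$. Completing the square in $u$ gives
\[
L=2\sum P_i^2,\qquad\varphi=-\frac{\sum c_iP_i}{\sum P_i^2},\qquad h=\sum c_i^2-\frac{(\sum c_iP_i)^2}{\sum P_i^2}.
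\]
Here $\sum c_iP_i=(-t)^k\big(c_k-c_{k-1}/t+O(t^{-2})\big)$ and $\sum P_i^2=t^{2k}\big(1+O(t^{-2})\big)$. Thus
\[
h=\sum_{i<k}c_i^2+\frac{2c_{k-1}c_k}t+O(t^{-2}),\qquad L\sim2t^{2k},\qquad\varphi=O(t^{-k}).
\]
These functions are rational, so their expansions may be differentiated. Hence (V1) and (V2) hold with $\kappa=2$ and $\lambda=2k$, and
\[
a^2L\sim8c_{k-1}^2c_k^2\,t^{2k-4}.
\]
Apply Theorem \ref{thm:valley}. For $k=2$ we have $a^2L\to729/8$, which proves (b).

For $k=3$ we get $\|g_n\|\asymp t_n^{2/(2+r)}$ and $t_{n+1}-t_n\asymp t_n^{4/(2+r)-4}$. The increments of $t_n^{(6+5r)/(2+r)}$ therefore lie between two positive constants, which gives the stated order. Finally, $f(x_n)=h(t_n)+\gamma_n^2/(2L(t_n))\to c_1^2+c_2^2=117/16$.
\end{proof}

\begin{remark}\rm
For $r=1$ and $\nu=10^{-3}$, the order in (a) is $n^{2/11}$ and the limit in (b) is $45$. In both cases a gradient test with a small enough positive tolerance is never met. Our starting points lie far along the valley, so there is no conflict with the successful runs from $(1,0.8)$ reported in \cite{SSGR}.
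\end{remark}

Theorem \ref{thm:conv} allows quadratic growth of the Hessian. This exponent cannot be increased.

\begin{corollary}\label{cor:growth}
Let $0<r\le1$, $\delta<\frac12$ and $\kappa>1$. The positive function
\[
f(t,u)=(1+t^2)^{(1-\kappa)/2}+\tfrac12(1+t^2)^\kappa u^2
\]
satisfies {\rm(B2)} and $\|\nabla^2f(x)\|\le C(1+\|x\|)^{2\kappa}$. From a nonempty open set of starting points, the exact steps of MDDLSCG satisfy \eqref{wolfe} and $\|g_n\|\to((\kappa-1)^2/\nu)^{1/(2+r)}$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:valley} applies with $\lambda=2\kappa$, $\varphi=0$ and $a^2L\to(\kappa-1)^2$. The growth bound follows by differentiation. The functions $L'/L$, $L''/L$ and $h''$ are bounded, and $Lu^2$ is bounded on $C_0$. So $Lu^2$ is uniformly bounded on segments of length at most one with endpoints in $C_0$. Now (B2) follows from
\[
\la\nabla^2f\,v,v\ra\ge\big(h''+\tfrac12L''u^2-L'^2u^2/L\big)v_1^2\qquad\text{for }v=(v_1,v_2).\qedhere
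\]
\end{proof}

For $r>1$ the constant solution of \eqref{law} is repelling. We reach it by a shooting argument.

\begin{theorem}\label{thm:large}
Let $r>1$ and $\delta<\frac12$. There is $\xi\in[-1,1]$ such that, on
\[
f_\xi(t,u)=(ut^2-1)^2+(ut+1)^2+(u+\xi)^2,
\]
some strong Wolfe run of MDDLSCG has $\|g_n\|\to\gamma_\infty:=(8/\nu)^{1/(2+r)}$. All its steps after the first are exact.
\end{theorem}

\begin{proof}
Here $L=2(t^4+t^2+1)$, $\varphi=(t^2-t-\xi)/(t^4+t^2+1)$ and $h=1+\xi^2+2/t+O(t^{-2})$. So (V1) and (V2) hold uniformly for $|\xi|\le1$, with $a\sim2t^{-2}$ and $\gamma_*\to\gamma_\infty$.

Let $J(v_1,v_2)=(v_2,-rv_1-v_2)$. The norm $|v|_*=(rv_1^2+v_1v_2+v_2^2)^{1/2}$ satisfies $|Jv|_*=\sqrt r\,|v|_*$. Let $D$ be its closed unit ball.

\emph{The first step.} Take $T$ large and $v\in D$; all estimates are uniform in $v$. Put $X=\gamma_\infty e^{v_1}$, $Y=\gamma_\infty e^{v_2}$, $M=2/(T^2X)$ and $u_0=-MT$. Define $\rho>0$ by
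\[
\rho+\nu\rho^rT=2T^{-2}(1+X/Y).
\]
We choose $t_0$ and $\xi$ so that $\nabla f_\xi(t_0,u_0)=-\rho(1,M)$. The first component of this equation is
\[
1-2t_0+u_0(2t_0^3+t_0)=-\rho/(2u_0)=O(1/T).
\]
It has a unique solution in $(0,1)$, and $t_0=\frac12+O(1/T)$. The second component is linear in $\xi$ and gives $\xi=-\frac14+O(1/T)$. Both numbers depend continuously on $v$.

The search ray $u=M(t-t_0-T)$ meets the curve $u=\varphi(t)$ exactly once for $T\le t\le2T$. It does so transversally, at $t=T+O(1)$. Lemma \ref{lem:line}, applied at that point, gives a local minimizer $x_1$ on the ray with $t_1=T+O(1)$ and $G_1\sim X$. As $T\to\infty$, we have $f_\xi(x_0)-f_\xi(x_1)\to1$ and $\la g_0,s_0\ra=O(\rho T)\to0$. So the step to $x_1$ satisfies \eqref{wolfe}. Moreover,
\[
z_0=G_1(-M,1)+(\rho+\mu_0\ell_0)(1,M),
\]
and its components are asymptotic to $2T^{-2}X/Y$ and $X$. By \eqref{conj}, the index $1$ is crossing, with $M_1\sim-2/(T^2Y)$ and $\gamma_1'\sim Y$.

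\emph{The choice of $v$.} Continue with exact steps, and put
\[
v^n=\Big(\log\frac{\gamma_n}{\gamma_\infty},\,\log\frac{\gamma_n'}{\gamma_\infty}\Big),\qquad e^0=v^1-v,\qquad e^n=v^{n+1}-Jv^n\quad(n\ge1).
\]
As long as $|v^1|_*,\dots,|v^n|_*<3$, the indices $1,\dots,n$ are $1$-admissible. Then $e^n$ is defined, and it is continuous in $v$ because the line minimizers are nondegenerate. By \eqref{map}, $e^n$ tends to zero uniformly as $t_n\to\infty$. Fix $T$ so large that all these errors, including $e^0$, have norm at most $1-r^{-1/2}$.

Let $\zeta:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\tilde e^n=e^n\prod_{j=1}^n\zeta(|v^j|_*)$, read as zero once a factor vanishes. Each $\tilde e^n$ is continuous on $D$. The map
\[
v\mapsto-\sum_{n\ge0}J^{-n}\tilde e^n
\]
is therefore continuous from $D$ to $D$. By Brouwer's theorem it has a fixed point, which we take as $v$. If $n\ge0$ and $v^1,\dots,v^n\in D$, then
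\begin{equation}\label{tail}
v^{n+1}=J^n\Big(v+\sum_{j\le n}J^{-j}e^j\Big)=-\sum_{j>n}J^{n-j}\tilde e^j\in D.
\end{equation}
Hence $v^n\in D$ for all $n\ge1$, and the run is infinite. Since $\ell_n\asymp\omega(t_n)^{-2}$, we have $t_n\to\infty$. Thus $e^n\to0$, and \eqref{tail} gives $v^n\to0$. By \eqref{norm}, $\|g_n\|\to\gamma_\infty$.
\end{proof}

Corollary \ref{cor:quartic}, Corollary \ref{cor:beale}(b) and Theorem \ref{thm:large} together give the threshold.

\begin{corollary}\label{cor:degree}
Fix any parameters of MDDLSCG with $\delta<\frac12$. The least degree of a polynomial that is bounded below and admits a strong Wolfe run with $\inf_n\|g_n\|>0$ is six. It is attained in two variables.
\end{corollary}

\section{Conclusions}

For polynomials that are bounded below, the bounded level set assumption of \cite{SSGR} can be removed below degree six. When $\delta<\frac12$, it cannot be removed in degree six. If also $r\le1$, the failure occurs with exact steps on the Beale function itself and persists under small changes of the starting point. The secant shift \eqref{secant} then holds the gradient norm near $(a^2L/\nu)^{1/(2+r)}$, although the slope $a$ of the valley tends to zero. We have not decided whether the method can fail on the Beale function when $r>1$, and our examples do not cover $\delta\ge\frac12$.

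\end{document}
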